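\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fit}{fit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Optimal Cost of Model-Agnostic Federated Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many trained models must a group of agents exchange to learn the model they would have obtained by pooling their data? Afonin and Karimireddy studied federated kernel regression with only black-box \emph{fit} and \emph{predict} calls. Their recovery result treats two agents without regularization, uses an infinite ensemble, and matches the centralized model on the training inputs only.

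We determine the minimax number of models up to a universal constant. The result holds for every number of agents $M$, regularization $c\ge0$, accuracy $\eps\le1/2$, and bound on the eigenvalues of the local kernel matrices. For bounded kernels and $Mc\log(1/\eps)\le1$, the answer is $\Theta(M^{2/3}c^{-1/3}\log^{2/3}(1/\eps))$. Our protocol needs neither public data nor similar datasets. It outputs an ensemble of $M$ models that approximates the centralized model at every input. The lower bound covers randomized, adaptive protocols with arbitrary rules for choosing labels.
\end{abstract}

\section{Introduction}
\begin{quote}
``Knowledge is of two kinds. We know a subject ourselves, or we know where we can find information upon it.'' -- Samuel Johnson, in Boswell's \emph{Life of Johnson}.
\end{quote}
In model-agnostic federated learning, a model is a black box that can be trained on labeled inputs (\emph{fit}) and evaluated (\emph{predict}). Parameters cannot be averaged. Agents instead collaborate by knowledge distillation (KD): each one trains on labels computed from the predictions of the others' models.

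Afonin and Karimireddy \cite{AK} introduced federated kernel regression to study such protocols. They found that alternating KD can forget the data and that averaged KD has a biased limit. Their main positive result \cite[Proposition 7]{AK} concerns ensembled KD (EKD). For two agents and no regularization, it states that an infinite signed sum of distilled models reproduces the centralized predictions on the training inputs. They identify data heterogeneity and the size of the ensemble as the remaining obstacles. This leads to our question:
\begin{center}
How many models must be exchanged to recover the centralized model,\\ when nothing is assumed about how the agents' datasets are related?
\end{center}

\paragraph{Baselines.} One fit on suitable labels produces a local gradient (Lemma~\ref{lem:api}), so any first-order method can be run through this interface. Table~\ref{tab} lists the resulting guarantees. Each exceeds the optimum by a polynomial factor.

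\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method & Models sent\\
\midrule
EKD \cite{AK} (only $M=2$, $c=0$, training inputs) & no finite bound given\\
Accelerated gradient descent, see \cite{AS} & $O(Mc^{-1/2}L)$\\
Accelerated variance reduction \cite{AZ,SJM} & $O(M^{1/2}c^{-1/2}L)$\\
Spectrum-adaptive gradient methods \cite{AL,Liu} & $\tilde O(Mc^{-1/3})$\\
This work, upper and lower bound & $\Theta(M^{2/3}c^{-1/3}L^{2/3})$\\
\bottomrule
\end{tabular}
\caption{Cost of relative error $\eps$ when $k(x,x)\le1$, with $L=\log(1/\eps)$ and $McL\le1$.}
\label{tab}
\end{table}

\paragraph{Our contributions.}
\begin{itemize}[nosep]
\item We give a protocol, spectral KD, that converges geometrically to the centralized model on all inputs. It works for any number of agents and any split of the data, and its final ensemble has one model per agent (Proposition~\ref{prop:upper}).
\item We prove a matching lower bound. This gives the minimax cost for every eigenvalue profile, with no logarithmic gap (Theorem~\ref{thm:main}).
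\item We give a parallel variant whose bound on the number of rounds decreases as the data are spread over more agents (Proposition~\ref{prop:par}).
\item When kernels differ, our protocols let the other agents run the learner's black-box fit routine on their own data. We show that recovery can be impossible without this. In particular, the guarantee for EKD needs an extra hypothesis, and we find the sharp one in terms of condition numbers (Proposition~\ref{prop:own}).
\end{itemize}

\section{Related work}
\textbf{KD in federated learning.} Our framework is that of \cite{AK}, which builds on the analysis of self-distillation in \cite{MFB}. Park, Hong and Hwang \cite{P23,P24} obtain nearly optimal statistical rates for kernel distillation, using a common kernel and public inputs that cover the data distribution. Federated functional gradient boosting \cite{Shen} allows general weak learners, but converges to a neighborhood of the optimum whose size depends on data heterogeneity. We use no public inputs and converge to the optimum itself.

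\textbf{Distributed and finite-sum optimization.} When only smoothness and strong convexity are known, the square root of the condition number governs both communication rounds \cite{AS} and component queries \cite{WS}. Eigenvalue decay permits better rates, through conjugate gradients \cite{AL} or by treating the leading eigenspace separately \cite{Nic,GOS,FTU}. The closest result is due to Liu et al.~\cite{Liu}. They minimize a $\mu$-strongly convex quadratic with $\tilde O(\min_j\{j+\sqrt{\lambda_j/\mu}\})$ full gradients. Under a trace bound this is $\tilde O(\mu^{-1/3})$, which they show is optimal up to logarithms. A full gradient costs $M$ models. We borrow the idea of splitting the spectrum, but split each agent's \emph{local} spectrum, which it can compute without communication. Our inner loop is an accelerated variance-reduced method in the style of \cite{AZ,ZSC,SJM}, and a contraction factor of the same form appears in \cite{SJM}.

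\textbf{Matrix-vector lower bounds.} Braverman et al.~\cite{BHSW} observed that adaptive queries to a Wishart matrix leave a smaller Wishart matrix hidden. Rectangular Wishart matrices are used this way in \cite{Wu}, and we rely on the same observation. The bound of \cite{BHSW} loses logarithmic factors. Derezi\'nski, Epperly and Meyer \cite{DEM} prove the sharp bound $\Omega(\sqrt\kappa\log(1/\eps))$ for positive definite systems, in dimension at least the sixth power of the number of queries; see also \cite{Sha}. Such instances are too large to give tight bounds under eigenvalue decay. We need the sharp dependence on $\eps$ in dimension \emph{proportional} to the number of queries, and obtain it from an inverse-moment argument (Lemma~\ref{lem:wishart}).

\section{Framework and setup}
\paragraph{Notation.} We write $A^*$ for the adjoint, $A^\dagger$ for the pseudoinverse, and $\lambda_j(A)$ for the $j$-th largest eigenvalue, which is zero beyond the dimension. Also $\|v\|_A^2=\ip{v}{Av}$. The symbol $\asymp$ hides universal constants only.

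\paragraph{Centralized kernel regression.} There are $M\ge2$ agents. Agent $a$ holds $N_a$ examples $(x^a_i,y^a_i)$, and $N=\sum_aN_a$. Fix one agent, the \emph{learner}, with kernel $k$ and reproducing kernel Hilbert space $\cH$. Put
\[
\Phi_af=N^{-1/2}\big(f(x_i^a)\big)_i,\qquad b_a=N^{-1/2}(y_i^a)_i,
\]
and stack these into $\Phi$ and $b$. The normalized kernel matrix $K=\Phi\Phi^*$ has blocks $K_{aa'}=\Phi_a\Phi_{a'}^*$. As in \cite{AK}, the learner's objective and target are
\[
F(f)=\|\Phi f-b\|^2+c\|f\|^2,\qquad f^\star=\Phi^*(K+cI)^\dagger b .
\]
We measure error by
\begin{equation}\label{eq:gap}
\Delta(f):=F(f)-F(f^\star)=\|\Phi(f-f^\star)\|^2+c\|f-f^\star\|^2 .
\end{equation}
For $c>0$ this controls every prediction, since $|f(x)-f^\star(x)|^2\le k(x,x)\Delta(f)/c$.

\paragraph{Federated protocols (our setting).} The kernel and the inputs are accessible only through two calls, and each agent may make them only on its own inputs:
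\[
\text{fit: } v\mapsto\fit_a(v):=\Phi_a^*(K_{aa}+cI)^\dagger v,\qquad\qquad \text{predict: } g\mapsto\Phi_ag .
\]
An agent may \emph{send} a model it has fitted, after which all agents can call predict on it. The output is a linear combination of sent models, and the \emph{cost} is the number of models sent. Local calls and numerical messages are free. The labels and the order of the senders may depend arbitrarily on random bits and on everything observed so far.

Free messages make the lower bound stronger. Our optimal protocol needs at most $Q$ numbers per sent model, where $Q$ is its cost, and $Q$ more at the start.

If all agents use the same kernel, these are the calls made by the algorithms of \cite{AK}. If the kernels differ, the protocol is run once per learner, using that learner's fit routine. The other kernels are then arbitrary. Section~\ref{sec:own} treats the case where fit routines cannot be shared.

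\begin{lemma}\label{lem:api}
Every linear combination of fitted models equals $\sum_a\fit_a(v_a)$ for some labels $v_a$. If $c>0$, agent $a$ can also compute $K_{aa}$, produce any $\Phi_a^*\alpha$ as a single fit, and compute $\ip{\Phi_a^*\alpha}{g}$ for any sent model $g$.
\end{lemma}
\begin{proof}
The first claim is the linearity of $\fit_a$. Fitting and predicting on the unit label vectors gives $H_a=K_{aa}(K_{aa}+cI)^{-1}$, and hence $K_{aa}=cH_a(I-H_a)^{-1}$. Finally, $\Phi_a^*\alpha=\fit_a((K_{aa}+cI)\alpha)$ and $\ip{\Phi_a^*\alpha}{g}=\alpha^\top\Phi_ag$.
\end{proof}

\paragraph{Minimax cost.} A \emph{profile} is a sequence $\sigma_1\ge\sigma_2\ge\dots\ge0$ with $\sigma_1>0$. Its class consists of all kernels and datasets with $\lambda_j(K_{aa})\le\sigma_j$ for all $a$ and $j$. This constrains each agent separately, so data heterogeneity is unrestricted. For a given class, let $Q^\star(\eps)$ be the least $Q$ for which some protocol always sends at most $Q$ models and achieves $\E\Delta(f)\le\eps\Delta(0)$ on every instance.

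\begin{theorem}[Main result]\label{thm:main}
For every $M\ge2$, $c\ge0$, $\eps\in(0,1/2]$ and profile $\sigma$,
\[
Q^\star(\eps)\asymp M\,T^\star,\qquad T^\star:=\min\Big\{T\in\{1,2,\dots\}:\ T\log\big(1+\sqrt{c/\sigma_T}\big)\ge\log(1/\eps)\Big\}.
\]
The condition counts as satisfied when $\sigma_T=0$, and $\min\emptyset=\infty$. The upper bound is $7MT^\star$, and it is attained with an output that is a sum of $M$ fitted models.
\end{theorem}

\begin{corollary}\label{cor}
Let $c>0$, $\eps\in(0,1/2]$ and $L=\log(1/\eps)$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\sigma_j=j^{-\beta}/M$ with $\beta\ge0$, and $McL^\beta\le1$, then $Q^\star(\eps)\asymp M\,(L^2/(Mc))^{1/(\beta+2)}$.
\item For the class of all kernels with $k(x,x)\le1$ and datasets of any sizes, $Q^\star(\eps)\asymp MT^\star$ with $\sigma_j=1/(Mj)$. In particular, $Q^\star(\eps)\asymp M^{2/3}c^{-1/3}L^{2/3}$ when $McL\le1$.
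\end{enumerate}
\end{corollary}
The next section states the two bounds behind the theorem. The remaining proofs are in the appendix.

\section{Spectral knowledge distillation}
Each agent first sends, once, the few directions in which its kernel matrix is large. What remains is well conditioned and can be learned quickly from residuals.

Assume $c>0$ and fix a threshold $\delta>0$. Agent $a$ computes an orthonormal eigenbasis of $K_{aa}$. Each basis vector $u$ with eigenvalue above $\delta$ defines a \emph{head model} $\Phi_a^*u$. Let $s(\delta)$ be the total number of head models, and let $\Pi_a$ project onto agent $a$'s remaining eigenvectors. Then $F=\psi+\phi$, where $\phi=\sum_a\phi_a$ and
\[
\phi_a(f)=\|\Pi_a(\Phi_af-b_a)\|^2,\qquad \psi(f)=c\|f\|^2+\sum_a\|(I-\Pi_a)(\Phi_af-b_a)\|^2 .
\]
The \emph{residual model} $\nabla\phi_a(f)=2\Phi_a^*\Pi_a(\Phi_af-b_a)$ is a single fit, on labels computed from the predictions of $f$.

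\paragraph{Algorithm.} Set $q=\sqrt{c/(2\delta)}$, $\tau=q/(1+q)$ and $\beta_i=Mc/q+(i-1)c$. All agents send their head models. Starting from $f=z=0$, each epoch does the following.
\begin{enumerate}[label=\alph*.,nosep]
\item Every agent $a$ sends $\nabla\phi_a(f)$. Put $z_0=z$, and write $w_i=(1-\tau)f+\tau z_i$.
\item For $i=1,\dots,M$, a fresh uniformly random agent $a$ sends $\nabla\phi_a(w_{i-1})$, and we set
\begin{align*}
g_i&=\nabla\phi(f)+M\big(\nabla\phi_a(w_{i-1})-\nabla\phi_a(f)\big),\\
z_i&=\argmin_{h\in\cH}\ \ip{g_i}{h}+\psi(h)+\beta_i\|h-z_{i-1}\|^2 .
\end{align*}
\item Replace $f$ by $\frac1M\sum_{i=1}^Mw_i$ and $z$ by $z_M$.
\end{enumerate}
At the end, each agent merges its share of $f$ into one fit and sends it. The minimization in step b only reweights models that have already been sent (Appendix~\ref{app:upper}).

\subsection{Theoretical analysis}
\begin{proposition}\label{prop:upper}
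\begin{enumerate}[label=(\roman*),nosep]
\item Let $c,\delta>0$. On every instance, spectral KD with $t$ epochs sends $s(\delta)+2Mt+M$ models, and its output satisfies
\[
\E\Delta(f)\le2\Big(1+\sqrt{c/(2\delta)}\Big)^{-t}\Delta(0).
\]
\item For every $c\ge0$, sending $\sum_a\rank K_{aa}+M$ models suffices to output $f^\star$ exactly, as a sum of $M$ fits.
\end{enumerate}
\end{proposition}
The bounds involve only the diagonal blocks $K_{aa}$. The off-diagonal blocks, which record how the datasets are related, do not appear.

\subsection{Optimality and connection to matrix-vector queries}
Sending $\Phi_a^*\alpha$ reveals the products $K_{a'a}\alpha$ and nothing else. A protocol is therefore a matrix-vector algorithm that is given the diagonal blocks for free. We make those blocks uninformative and hide a random linear system between each pair of agents.

\begin{proposition}\label{prop:lower}
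There is a universal constant $C_0\ge1$ with the following property. Let $M\ge2$, $n\ge20$, $\sigma>0$ and $c\ge0$. For every protocol that sends at most $Mn/48$ models, there is an instance with $K_{aa}=\sigma I_n$ for all $a$ and $\Delta(0)>0$ on which
\[
\E\Delta(f)\ge C_0^{-1}\big(1+\sqrt{c/\sigma}\big)^{-C_0n}\Delta(0).
\]
\end{proposition}

The main step is the following lemma. Let $\mathcal W(n,D)$ denote the law of $GG^\top$, where $G$ is an $n\times D$ matrix of independent standard Gaussians.

\begin{lemma}\label{lem:wishart}
Let $n\ge20$, $m\ge0$ and $W\sim\mathcal W(n,n+m)$. Suppose a randomized algorithm adaptively chooses at most $n/4$ vectors $v_j$ and observes each $Wv_j$. Let $\cE$ be the minimum of $\|x-W^{-1}e_1\|_W^2$ over $x$ in their span. Then
\[
\E[1/\cE]\le(m+1)\Big(1+\frac{2(m+5)}n\Big)^{n/4}.
\]
\end{lemma}
For intuition, take $1\le m\le n$. The condition number $\kappa$ of $W$ is then of order $(n/m)^2$. The lemma says that $n/4$ queries reduce the error by at most a factor $e^{O(m)}=e^{O(n/\sqrt\kappa)}$. This is the conjugate gradient rate, and it cannot be beaten even after a quarter of all directions have been queried.

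\section{Additional variants}
\subsection{Stacked knowledge distillation}
In step b of spectral KD the agents act one at a time. For bounded kernels, training on random labels lets them act in parallel.

\paragraph{Algorithm.} Fix $T\ge1$, and let $U_a$ be an orthogonal matrix of eigenvectors of $K_{aa}$. In an initial round, agent $a$ sends $s_a=\lceil MT\tr K_{aa}\rceil$ models $\Phi_a^*U_a\xi$, each with an independent uniform sign vector $\xi$. These models form a pool. Each of the next $T$ rounds does the following.
\begin{enumerate}[label=\alph*.,nosep]
\item Let $f$ minimize $F$ over the span of the pool.
\item Every agent sends $\Phi_a^*(b_a-\Phi_af)$. The sum of these $M$ models joins the pool.
\end{enumerate}
The output minimizes $F$ over the span of the final pool. By Lemma~\ref{lem:api}, these minimizations need only numerical messages.

\begin{proposition}\label{prop:par}
Let $k(x,x)\le1$, $c>0$, $\eta\in(0,1/2]$ and $\ell=\log(MT/\eta)$. Stacked KD sends at most $M(2T+1)$ models in $T+1$ rounds. With probability at least $1-\eta$,
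\[
\Delta(f)\le4\Big(1+\sqrt{cMT/(10\ell)}\Big)^{-4T}\Delta(0).
\]
\end{proposition}
Thus $\tilde O(1+(Mc)^{-1/3})$ rounds suffice, against $\tilde O(1+c^{-1/3})$ for the method of \cite{Liu}. By Corollary~\ref{cor}, this is optimal up to logarithms among protocols that average $O(M)$ models per round.

\subsection{Distillation without a shared fit routine}\label{sec:own}
Suppose now that agent $a$ can fit only its own kernel $k_a$, as in EKD. Recall that EKD outputs $\sum_{t\ge0}(-1)^t(g_t^1+g_t^2)$. Here $g_0^a$ is agent $a$'s fit to its true labels. The model $g_{t+1}^a$ is fitted to the predictions of $g_t^a$, by the agent that did not train $g_t^a$.

\begin{proposition}\label{prop:own}
Suppose each agent fits only its own kernel.
\begin{enumerate}[label=(\roman*),nosep]
\item For any $M$, sending $N+M$ models suffices to output a sum of $M$ fits with the least training error among all ensembles and their pointwise limits.
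\item Let $M=2$ and $c=0$. Suppose both kernels have positive definite Gram matrices on the pooled inputs, with condition numbers at most $\kappa<3+2\sqrt2$. Then the sum $f_T$ of the first $T$ terms of EKD satisfies $\|\Phi f_T-b\|\le\rho^T\|b\|$, where $\rho=(\kappa-1)/(2\sqrt\kappa)<1$.
\item There is a two-agent instance with both condition numbers equal to $3+2\sqrt2$ on which every ensemble has $\Delta(f)\ge\Delta(0)>0$, for every $c\ge0$.
\end{enumerate}
\end{proposition}
By (iii), Proposition 7 of \cite{AK} does not hold for all pairs of kernels, and no other choice of labels or weights repairs it. By (i), whenever its conclusion does hold, an ensemble of two models achieves the same.

\section{Conclusion}
In federated kernel regression with a shared black-box fit routine, arbitrary data heterogeneity is compatible with recovering the centralized model from an ensemble of $M$ fits. The minimax number of exchanged models is determined by the local eigenvalues, and spectral KD attains it up to a constant.

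Our results are for the squared loss in exact arithmetic, and we report no experiments. Raw examples are not transmitted, but models and messages can reveal information about them, so we claim no formal privacy guarantee. Fit routines that are nonlinear in the labels, such as neural network training, remain open.

\appendix
\section{Spectral KD: proof of Proposition~\ref{prop:upper}}\label{app:upper}
\paragraph{Implementation.} Let $J:\cH\to\R^{s(\delta)}$ list the inner products with the head models $\Phi_a^*u$, and let $\hat b$ list the numbers $u^\top b_a$. Then $\psi(h)=c\|h\|^2+\|Jh-\hat b\|^2$. The agents announce $\hat b$ once. They also announce $Jg$ for every sent model $g$, using Lemma~\ref{lem:api}. In particular, $JJ^*$ is known.

The optimality condition for $z_i$ is $((c+\beta_i)I+J^*J)z_i=p$, where $p=\beta_iz_{i-1}-g_i/2+J^*\hat b$. Hence
\[
z_i=\frac1{c+\beta_i}\Big(p-J^*\big((c+\beta_i)I+JJ^*\big)^{-1}Jp\Big).
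\]
By induction, this is a combination of sent models with known coefficients. So each epoch sends exactly $2M$ models.

\paragraph{One step.} Put $C_a=\Phi_a^*\Pi_a\Phi_a$, $C=\sum_aC_a$ and $\Lambda=M\delta$. Then $0\preceq C_a\preceq\delta I$ and $C\preceq\Lambda I$. For all $w$ and $h$,
\begin{equation}\label{eq:taylor}
\phi(h)=\phi(w)+\ip{\nabla\phi(w)}{h-w}+\|h-w\|_C^2 .
\end{equation}
Fix step $i$ and condition on the past. Write $w=w_{i-1}$, $d=z_i-z_{i-1}$ and $D_i=\|z_i-f^\star\|^2$. We have $\E g_i=\nabla\phi(w)$ and
\begin{equation}\label{eq:var}
\E\|g_i-\nabla\phi(w)\|^2\le4M\sum_a\|C_a(w-f)\|^2\le4\Lambda\|w-f\|_C^2 .
\end{equation}
The function minimized by $z_i$ is $2(\beta_i+c)$-strongly convex, and $\beta_i+c=\beta_{i+1}$. Therefore
\begin{equation}\label{eq:three}
\ip{g_i}{d}+\psi(z_i)+\beta_i\|d\|^2\le\ip{g_i}{f^\star-z_{i-1}}+\psi(f^\star)+\beta_iD_{i-1}-\beta_{i+1}D_i .
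\end{equation}
Since $w_i=w+\tau d=(1-\tau)f+\tau z_i$, equation \eqref{eq:taylor} and the convexity of $\psi$ give
\begin{align}
F(w_i)\le{}&\phi(w)+(1-\tau)\psi(f)+\tau\big[\ip{g_i}{d}+\psi(z_i)+\beta_i\|d\|^2\big]\notag\\
&+\tau\big[\ip{\nabla\phi(w)-g_i}{d}-(\beta_i-\tau\Lambda)\|d\|^2\big].\label{eq:step}
\end{align}
Our parameters satisfy $\beta_i\ge Mc/q=2q\Lambda=2\tau\Lambda/(1-\tau)$, so $\beta_i-\tau\Lambda\ge\tau\Lambda/(1-\tau)$. Maximizing over $d$ and using \eqref{eq:var}, the second line of \eqref{eq:step} has expectation at most
\[
\frac{\tau\,\E\|g_i-\nabla\phi(w)\|^2}{4(\beta_i-\tau\Lambda)}\le(1-\tau)\|w-f\|_C^2 .
\]
Next, $\tau(f^\star-z_{i-1})=\tau(f^\star-w)+(1-\tau)(f-w)$, so \eqref{eq:taylor} gives
\[
\phi(w)+\tau\ip{\nabla\phi(w)}{f^\star-z_{i-1}}\le\tau\phi(f^\star)+(1-\tau)\big(\phi(f)-\|w-f\|_C^2\big).
\]
Insert \eqref{eq:three} into \eqref{eq:step}, take expectations, and apply the last two displays. The terms $\|w-f\|_C^2$ cancel, leaving
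\[
\E\Delta(w_i)\le(1-\tau)\Delta(f)+\tau\big(\beta_iD_{i-1}-\beta_{i+1}\E D_i\big).
\]

\paragraph{One epoch.} Average over $i$ and use the convexity of $\Delta$. The last term telescopes, with $\tau\beta_1/M=(1-\tau)c$ and $\tau\beta_{M+1}/M=c$. So the new pair $(f^+,z^+)$ satisfies
\[
\E\big[\Delta(f^+)+c\|z^+-f^\star\|^2\big]\le\frac1{1+q}\big[\Delta(f)+c\|z-f^\star\|^2\big].
\]
By \eqref{eq:gap}, the bracket is initially at most $2\Delta(0)$. This proves (i).

\paragraph{Exact recovery.} Agent $a$ computes $H_a=K_{aa}(K_{aa}+cI)^\dagger$, whose range is that of $K_{aa}$. It sends $\fit_a(u)$ for each $u$ in an orthonormal basis of this range. The sent models span the range of $\Phi^*$, on which $f^\star$ is the unique minimizer of $F$. The agents announce $u^\top b_a$ and $u^\top\Phi_ag$ for all their basis vectors $u$ and all sent models $g$. These numbers determine $F$ on the span up to a constant; for $c>0$, the norm term is obtained as in Lemma~\ref{lem:api}. The agents solve for the weights and merge. This proves (ii).\qed

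\section{Adaptive Wishart queries: proof of Lemma~\ref{lem:wishart}}
We use two standard facts about $S\sim\mathcal W(p,\nu)$ with $\nu\ge p$ \cite[Section 3.2]{Mu}. First,
\begin{equation}\label{eq:bartlett}
S=\begin{pmatrix}s&\sqrt s\,g^\top\\ \sqrt s\,g&gg^\top+S'\end{pmatrix},
\end{equation}
where $s\sim\chi^2_\nu$, $g\sim N(0,I_{p-1})$ and $S'\sim\mathcal W(p-1,\nu-1)$ are independent. Second, $\|r\|^2/(r^\top S^{-1}r)\sim\chi^2_{\nu-p+1}$ for every fixed $r\ne0$.

We also need an inequality familiar from Stein estimation. For $d\ge5$, $g\sim N(0,I_d)$, and $a\in\R^d$, $\theta\in\R$ not both zero,
\begin{equation}\label{eq:inv}
\E\|a+\theta g\|^{-2}\le\big(\|a\|^2+(d-4)\theta^2\big)^{-1}.
\end{equation}
To check it, assume $\theta=1$ by scaling; the case $\theta=0$ is trivial. Then $\|a+g\|^2\sim\chi^2_{d+2Y}$, where $Y$ is Poisson with mean $\|a\|^2/2$. So the left side equals $\mu:=\E[1/(d-2+2Y)]$. The Poisson identity gives $\|a\|^2\mu=\E[2Y/(d-4+2Y)]$. Also $(d-4)\mu\le\E[(d-4)/(d-4+2Y)]$. Adding these proves \eqref{eq:inv}.

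\paragraph{What remains hidden.} Put $D=n+m$ and $t=\lfloor n/4\rfloor$, and condition on the algorithm's random bits. Extra queries can only decrease $\cE$. We may therefore assume exactly $t$ queries, and take them to be orthonormal.

Let $V_j=[v_1,\dots,v_j]$. Let $B_j$ be an orthonormal basis of the orthogonal complement, chosen as a function of the first $j$ queries and answers (the transcript). Write the system $Wx=e_1$ in the basis $[V_j,B_j]$ and eliminate the first $j$ unknowns. This leaves a matrix $S_j$ and a right-hand side $r_j$, given by
\begin{align*}
W&=WV_j(V_j^\top WV_j)^{-1}V_j^\top W+B_jS_jB_j^\top,\\
r_j&=B_j^\top\big(e_1-WV_j(V_j^\top WV_j)^{-1}V_j^\top e_1\big).
\end{align*}
The transcript determines $r_j$ and the first summand of $W$. Block inversion gives
\[
\cE=e_1^\top W^{-1}e_1-e_1^\top V_t(V_t^\top WV_t)^{-1}V_t^\top e_1=r_t^\top S_t^{-1}r_t .
\]

We claim that $S_j\sim\mathcal W(n-j,D-j)$ given the transcript, as in \cite{BHSW}. This holds for $j=0$. Assuming it for $j$, rotate $B_j$ so that its first column is $v_{j+1}$. The rotation depends only on the transcript, so it preserves the conditional law of $S_j$. It also preserves $\|r_j\|$. Observing $Wv_{j+1}$ is now equivalent to observing the first column of $S_j$, that is, $(s,g)$ in \eqref{eq:bartlett}. One more elimination step gives $S_{j+1}=S'$, which proves the claim.

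\paragraph{The residual shrinks slowly.} Write $r_j=(\rho,r')$ in the rotated basis. The same elimination step gives $r_{j+1}=r'-\rho g/\sqrt s$. Apply \eqref{eq:inv} with $d=n-j-1$, conditionally on $s$. The resulting bound is concave in $s$, and $\E s=D-j$. By Jensen's inequality, given the first $j$ answers,
\[
\E\|r_{j+1}\|^{-2}\le\Big(\|r'\|^2+\frac{n-j-5}{D-j}\rho^2\Big)^{-1}\le\frac{D-j}{n-j-5}\,\|r_j\|^{-2}.
\]
Since $n-j-5\ge n/2$, the factor is at most $1+2(m+5)/n$. Finally, $\|r_0\|=1$, and the second Wishart fact gives $\E[1/\cE]=(m+1)\E\|r_t\|^{-2}$.\qed

\section{The hard instance: proof of Proposition~\ref{prop:lower}}
Put $u=c/\sigma$. We first scale a Wishart matrix so that it fits inside a kernel matrix.

\begin{lemma}\label{lem:scale}
There is a universal $C_1\ge1$ such that for all $n\ge20$ and $u\ge0$ one can choose $m$, a number $\gamma>0$ and a positive diagonal matrix $\Gamma$ with the following properties. For $W\sim\mathcal W(n,n+m)$ and $A=\Gamma W\Gamma$, the event
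\begin{equation}\label{eq:good}
\|I-A\|\le\frac1{1+u}-\gamma
\end{equation}
has probability at least $1/2$. Moreover, for every algorithm as in Lemma~\ref{lem:wishart}, the variable $Z=\gamma\,\Gamma_{11}^{-2}\cE$ satisfies $\E[1/Z]\le B:=C_1(1+\sqrt u)^{C_1n}$.
\end{lemma}
\begin{proof}
Write $W=GG^\top$ and $D=n+m$.

\emph{Case $\sqrt u\le1/600$.} Take $m=\max\{2,\lceil600n\sqrt u\rceil\}\le n$, and
\[
\Gamma^2=\frac{\diag(m/n,1,\dots,1)}{225n},\qquad\gamma=\frac{m^2}{320000\,n^2}\ge u .
\]
The small first entry of $\Gamma$ is what keeps a polynomial factor in $n$ out of $B$.

We have $\E\|G\|\le\sqrt n+\sqrt D$ \cite{DS}, $\E\|G^\dagger\|\le e\sqrt D/m$ \cite[Proposition 10.2]{HMT}, and $\E(W^{-1})_{11}=1/(m-1)$. Apply Markov's inequality to each, at six times the mean. With probability at least $1/2$,
\[
\|G\|\le15\sqrt n,\qquad\|G^\dagger\|\le24\sqrt n/m,\qquad(W^{-1})_{11}\le12/m .
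\]
On this event $\|A\|\le1$, and
\[
\|A^{-1}\|=\|W^{-1/2}\Gamma^{-2}W^{-1/2}\|\le225n\Big(\|W^{-1}\|+\frac nm(W^{-1})_{11}\Big)\le\frac{225\cdot588\,n^2}{m^2}\le\frac1{2\gamma}.
\]
So $\|I-A\|\le1-2\gamma\le1-u-\gamma$, which implies \eqref{eq:good}. Also $\gamma\,\Gamma_{11}^{-2}\ge m/1500$. Lemma~\ref{lem:wishart} now gives
\[
\E[1/Z]\le2250\,e^{(m+5)/2}\le2250\,e^{7/2}e^{300n\sqrt u}.
\]
This has the required form, because $\sqrt u\le2\log(1+\sqrt u)$.

\emph{Case $\sqrt u>1/600$.} Take $D=\lceil144(1+u)^2\rceil n$, $\Gamma=I/\sqrt D$ and $\gamma=1/(2(1+u))$. With probability at least $1-2e^{-n/2}$, all singular values of $G$ lie within $2\sqrt n$ of $\sqrt D$ \cite[Theorem II.13]{DS}. Then $\|I-A\|\le6\sqrt{n/D}\le\gamma$, which is \eqref{eq:good}. Lemma~\ref{lem:wishart} gives
\[
\E[1/Z]\le\frac{2(1+u)}D\cdot D\,(2D/n)^{n/4}\le2(1+u)\big(290(1+u)^2\big)^{n/4}.
\]
This has the required form, because $1+u\le(1+\sqrt u)^2$ and $1+\sqrt u>601/600$.
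\end{proof}

\paragraph{The instance.} Group the agents into $P=\lfloor M/2\rfloor\ge M/3$ pairs. For each pair $p$, draw $A_p=\Gamma W_p\Gamma$ independently, conditioned on \eqref{eq:good}. Let $K$ be block diagonal, where pair $p$ has block and labels
\[
K^{(p)}=\begin{pmatrix}\sigma I&(\sigma+c)(I-A_p)\\(\sigma+c)(I-A_p)&\sigma I\end{pmatrix},\qquad b^{(p)}=\begin{pmatrix}e_1\\-e_1\end{pmatrix}.
\]
An unpaired agent gets the block $\sigma I_n$ and zero labels. By \eqref{eq:good}, $K^{(p)}\succeq(\sigma+c)\gamma I$. Hence $k=NK$ is a positive definite kernel on the fixed input set $\{1,\dots,N\}$, where $N=Mn$. Also $0<\Delta(0)\le\|b\|^2=2P$.

\paragraph{The error of one pair.} Write the output as $f=\Phi^*\alpha$, and let $\alpha^\star=(K+cI)^{-1}b$. By \eqref{eq:gap}, $\Delta(f)=\|\alpha-\alpha^\star\|^2_{K(K+cI)}$. Let $\Delta_p$ be the contribution of pair $p$.

The vectors $(x,x)$ and the vectors $(x,-x)$ form orthogonal invariant subspaces of $K^{(p)}$. On the second, $K^{(p)}+cI$ acts as $(\sigma+c)A_p$. So the pair's part of $\alpha^\star$ is $(A_p^{-1}e_1,-A_p^{-1}e_1)/(\sigma+c)$. Let $(\alpha',\alpha'')$ be its part of $\alpha$, and put $x=(\sigma+c)(\alpha'-\alpha'')/2$. Keeping only the second subspace,
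\begin{equation}\label{eq:pair}
\Delta_p\ge2\gamma\|x-A_p^{-1}e_1\|_{A_p}^2=2\gamma\,\Gamma_{11}^{-2}\,\|\Gamma_{11}\Gamma x-W_p^{-1}e_1\|_{W_p}^2 .
\end{equation}

\paragraph{Reduction to queries.} Since $K_{aa}=\sigma I$, each fitted model is $\Phi_a^*v$ for a vector $v$ determined by its labels, and its predictions at agent $a$ are $\sigma v$. If an agent of pair $p$ sends this model, its partner sees $(\sigma+c)(v-\Gamma W_p\Gamma v)$ and all other agents see zero. So everything the agents jointly learn about $W_p$ is determined by the queries $\Gamma v$, one for each model sent by the pair. The vector $\Gamma x$ in \eqref{eq:pair} lies in the span of these queries.

Fix $p$ and treat the other pairs' matrices as random bits. Run the protocol, and stop it just before pair $p$ would exceed $n/4$ sent models. Stop it also if it is undefined on the answers received. This is an algorithm as in Lemma~\ref{lem:wishart}; let $Z_p$ be its variable $Z$. Conditioning on \eqref{eq:good} at most doubles $\E[1/Z_p]$, so Markov's inequality gives $\Pr[Z_p\le1/(8B)]\le1/4$. If pair $p$ sends at most $n/4$ models in the actual run, then \eqref{eq:pair} gives $\Delta_p\ge2Z_p$.

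\paragraph{Summing over pairs.} At most $Mn/48\le Pn/16$ models are sent in total. So at most $P/4$ pairs send more than $n/4$. The expected number of pairs that send at most $n/4$ models and have $Z_p>1/(8B)$ is therefore at least $P/2$. Hence $\E\Delta(f)\ge P/(8B)$, and $\E[\Delta(f)/\Delta(0)]\ge1/(16B)$. Some fixed instance attains this bound, so we may take $C_0=16C_1$.\qed

\section{Minimax cost: proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
\paragraph{Upper bound.} Let $T=T^\star<\infty$. If $\sigma_T=0$, every $K_{aa}$ has rank less than $T$, and Proposition~\ref{prop:upper}(ii) costs at most $MT$. Otherwise $c>0$. Take $\delta=\sigma_T$, so that $s(\delta)\le M(T-1)$, and run $3T$ epochs. Since $(1+x/\sqrt2)^3\ge(1+x)^2$ for $x\ge0$, the relative error is at most $2\eps^2\le\eps$. The cost is at most $7MT$.

\paragraph{Restarting.} Suppose a protocol achieves accuracy $\eps$ at cost $Q$. Then $\eps^j$ is achievable at cost $jQ$, by iterative refinement. Indeed, let $f_0=\sum_a\fit_a(v_a)=\Phi^*\alpha$ be the current output. Expanding the squares,
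\[
F(f_0+h)=\|\Phi h-b'\|^2+c\|h\|^2+\text{const},\qquad b'=b-\Phi f_0-c\alpha .
\]
Agent $a$ knows $b'_a$, because $c\alpha_a=v_a-\Phi_a\fit_a(v_a)$ when $c>0$ and $c\alpha_a=0$ otherwise. The instance with labels $b'$ is in the same class, and its initial error is $\Delta(f_0)$. Running the protocol on it multiplies the expected error by at most $\eps$.

\paragraph{Lower bound.} Let $n$ be any integer with $20\le n<T^\star$. Then $\sigma_n>0$ and $(1+\sqrt{c/\sigma_n})^{-n}>\eps$. Instances with $K_{aa}=\sigma_nI_n$ belong to the class. By Proposition~\ref{prop:lower}, any protocol of cost at most $Mn/48$ has worst-case relative error greater than $C_0^{-1}\eps^{C_0}\ge\eps^j$, where $j=\lceil C_0+\log_2C_0\rceil$. Hence $jQ^\star(\eps)>Mn/48$. This settles the case $T^\star>20$: take $n=T^\star-1$, or let $n\to\infty$ if $T^\star=\infty$.

If $T^\star\le20$, give each agent one example, with $K=\sigma_1I_M$ and equal nonzero labels. Each agent that sends nothing contributes $\Delta(0)/M$ to the error. So $Q^\star(\eps)\ge M/2\ge MT^\star/40$.\qed

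\paragraph{The corollary.} For (i), put $T_0=(L^2/(Mc))^{1/(\beta+2)}$ and $x_0=(McT_0^\beta)^{1/2}$. Then $T_0x_0=L$. The hypothesis gives $x_0\le1$, so $T_0\ge L\ge\log2$. From $\log(1+x)\le x$ we get $T^\star\ge T_0$. From $\log(1+x_0)\ge x_0/2$ we get $T^\star\le\lceil2T_0\rceil$.

For (ii), $\sum_a\tr K_{aa}\le1$ implies $s(\delta)\le1/\delta$. The upper bound argument with $\delta=1/(MT^\star)$ therefore costs at most $8MT^\star$. The lower bound instances have $k(x,x)=Mn\sigma_n=1$, including the case $n=1$. The class is closed under changes of labels, so restarting applies as well. The last claim is (i) with $\beta=1$.\qed

\section{Stacked KD: proof of Proposition~\ref{prop:par}}
The count of models follows from $\sum_a\tr K_{aa}\le1$. We work in the finite-dimensional range of $\Phi^*$. Put $C=\Phi^*\Phi$, $s=MT$ and $\delta=10\ell/s$. Let $V$ be the span of the initial pool.

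\paragraph{The initial round.} We show that, with probability at least $1-\eta$,
\begin{equation}\label{eq:sketch}
\ip{w}{Cw}\le\delta\|w\|^2\quad\text{for all }w\perp V .
\end{equation}
This is trivial if $\|C\|\le\delta$, so assume $\|C\|>\delta$. Divide each initial model of agent $a$ by $\sqrt{s_a}$, and call the resulting vectors $h_j$. They are independent, with $\|h_j\|^2=\tr K_{aa}/s_a\le1/s$ and $\sum_j\E h_jh_j^*=C$.

Put $R=(C+\delta I)^{-1/2}$, $X_j=R(\E h_jh_j^*-h_jh_j^*)R$ and $\theta=1/(s\delta)\le1/10$. Then $\E X_j=0$, $\lambda_{\max}(X_j)\le\theta$, and $\sum_j\E X_j^2\preceq\Sigma:=\theta RCR$. Under these conditions, the intrinsic matrix Bernstein inequality \cite[Theorem 7.7.1]{Tr} states that for $r\ge\|\Sigma\|^{1/2}+\theta/3$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum_jX_j\Big)\ge r\Big]\le4\,\frac{\tr\Sigma}{\|\Sigma\|}\exp\Big(\frac{-r^2/2}{\|\Sigma\|+\theta r/3}\Big).
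\]
Here $\theta/2\le\|\Sigma\|\le\theta$ and $\tr\Sigma\le\theta/\delta$. So $r=1/2$ is allowed, and the probability is at most $(8/\delta)e^{-15\ell/14}\le se^{-\ell}=\eta$. Outside this event, $C-\sum_jh_jh_j^*\preceq(C+\delta I)/2$, which implies \eqref{eq:sketch}.

\paragraph{The later rounds.} For $w\perp V$, define $\bar F(w)=\min_{v\in V}F(v+w)$. The quadratic part of $\bar F$ is $\min_{v\in V}\|v+w\|^2_{C+cI}$. By \eqref{eq:sketch}, it lies between $c\|w\|^2$ and $(c+\delta)\|w\|^2$. So $\bar F$ has condition number at most $\kappa=1+\delta/c$.

Let $f_t$ be the minimizer after $t$ additions to the pool, and let $w_t$ be its component orthogonal to $V$. Then $\bar F(w_t)=F(f_t)$ and $\nabla\bar F(w_t)=\nabla F(f_t)$. The next addition is $cf_t-\nabla F(f_t)/2$, and $f_t$ is already in the span. Thus $w_{t+1}$ minimizes $\bar F$ over the span of $\nabla\bar F(w_0),\dots,\nabla\bar F(w_t)$, with $w_0=0$. These are the conjugate gradient iterates for $\bar F$. The standard bound \cite{Gr} gives
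\[
\Delta(f_T)\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2T}\Delta(f_0).
\]
Finally, $\Delta(f_0)\le\Delta(0)$ and $(\sqrt\kappa+1)/(\sqrt\kappa-1)=(\sqrt{c+\delta}+\sqrt c)^2/\delta\ge(1+\sqrt{c/\delta})^2$.\qed

\section{Unshared fit routines: proof of Proposition~\ref{prop:own}}
(i) Each agent sends its fits to the $N_a$ unit label vectors. By linearity, these span all ensembles. Their span is finite dimensional, so it also contains all pointwise limits. The agents solve the least squares problem for the weights and merge.

(ii) Let $K^1$ and $K^2$ be the two pooled Gram matrices, and put
\[
R=\begin{pmatrix}0&K^2_{12}(K^2_{22})^{-1}\\K^1_{21}(K^1_{11})^{-1}&0\end{pmatrix}.
\]
By induction, the two models of round $t$ are trained on the two blocks of $R^tb$, and their sum predicts $(I+R)R^tb$. Summing with alternating signs gives $\Phi f_T=b-(-R)^Tb$.

It remains to bound $\|R\|$. For $x=(v,0)\ne0$, the Kantorovich inequality gives
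\[
\|v\|\,\|K^1_{11}v\|\ge x^\top K^1x\ge\frac{2\sqrt\kappa}{1+\kappa}\|x\|\,\|K^1x\| .
\]
Since $\|K^1x\|^2=\|K^1_{11}v\|^2+\|K^1_{21}v\|^2$, this rearranges to $\|K^1_{21}v\|\le\rho\|K^1_{11}v\|$. The other block is bounded in the same way, so $\|R\|\le\rho$. Finally, $\rho<1$ exactly when $\sqrt\kappa<1+\sqrt2$.

(iii) On $\R^2$, take $k_a(x,x')=x^\top L_ax'$ with
\[
L_1=\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad L_2=\begin{pmatrix}3&1\\1&1\end{pmatrix}.
\]
Agent 1 holds the example $(e_1,1)$ and agent 2 holds $(e_2,-1)$. The pooled Gram matrices are $L_1$ and $L_2$. Both have eigenvalues $2\pm\sqrt2$, whose ratio is $3+2\sqrt2$.

We have $k_1(x,e_1)=k_2(x,e_2)=x[1]+x[2]$. So every model either agent can fit takes the same value at $e_1$ and $e_2$, and the same is true of every ensemble $f$. If this value is $r$, then
\[
F(f)\ge\tfrac12\big((r-1)^2+(r+1)^2\big)\ge1=F(0).
\]
On the other hand, $K\succ0$ and $b\ne0$ give $f^\star\ne0$ and $\Delta(0)>0$.\qed

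\end{document}
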